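# Exact Word Embeddings of Curved Semantic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric recovery model of word embeddings, log co-occurrences converge to a squared geodesic distance, and embedding methods fit this limit exactly when the distance is Euclidean. We ask when else they do. For nearest-neighbor graphs on Euclidean data we give the complete answer. In dimension $d\ge3$, word and context vectors of some finite dimension fit the limit locally if and only if the sampling density is proportional to $|x-\xi_0|^{d(k-1)}/|x-\xi_1|^{d(k+1)}$ for an integer $k\ge1$. Every $k\ge 2$ gives a curved space. In dimension two, an exact fit forces any Riemannian metric to be flat. Finally, we find all manifolds whose word and context vectors need differ only in the sign of one coordinate. Up to flat factors, they are locally the cones of rank-one Hermitian matrices over the reals, complex numbers, quaternions and octonions.

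## 1 Introduction

Word embeddings compress a large table of co-occurrence counts into low-dimensional vectors. Hashimoto, Alvarez-Melis and Jaakkola (2016) interpreted this compression as *metric recovery*. In their model, words are points of a manifold, sentences are random walks on a neighborhood graph, and scaled log co-occurrences approach the squared geodesic distance. When that distance is Euclidean, the true coordinates are a global optimum of `GloVe` and `word2vec`.

The limiting distance is usually not Euclidean. Even for data in $\mathbb R^d$, a walk on a nearest-neighbor graph takes shorter steps where the data are dense, and this curves the metric. The algorithms also have more freedom than the Euclidean analysis uses, because they give each word separate word and context vectors. So *which semantic spaces can be fitted exactly in finite dimension?* In particular, does a perfect fit certify that the space is flat?

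Earlier work settles the case where word and context vectors coincide. Schoenberg (1935) characterized Euclidean distances, and Feragen et al. (2015) showed that a complete manifold meeting this criterion is Euclidean. Indefinite inner products can represent any finite metric if the dimension grows with the number of points (Goldfarb, 1984; Deng et al., 2024). The associated spectra and signatures have been studied for metric measure spaces (Lim and Mémoli, 2022; Kroshnin et al., 2025). Closest to our question, Balov (2008) studied the rank of distance kernels on manifolds, finding it finite for Euclidean space and infinite for the sphere. We know of no earlier classification that includes curved spaces.

Our contributions are the following.

- We prove that no curved surface can be fitted exactly, however small the region and however large the embedding dimension (Section 3).
- We list all densities on $\mathbb R^d$, $d\geq3$, whose nearest-neighbor metric can be fitted exactly. No symmetry is assumed (Section 3).
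- We classify all Riemannian manifolds that need only one negative direction (Section 4).

The examples come from the law of cosines on a cone. The substance of the results is that there are no others. Proofs are in the Appendix.

## 2 Word vectors, context vectors and indefinite metrics

Let $M$ be a connected smooth Riemannian manifold of dimension $d$ with distance $\rho$. We do not assume completeness, since the walks of Hashimoto et al. may live on a domain with a reflecting boundary. All our statements concern the limiting kernel $\rho^2$.

**Definition 1.** $M$ is *exact* if every point has a neighborhood $U$ on which
$$\rho(x,y)^2=a(x)+b(y)-2\,w(x)\cdot c(y)\tag{1}$$
for some finite $N$, some $w,c:U\to\mathbb R^N$ and some $a,b:U\to\mathbb R$.

Equivalently, $\rho^2$ has finite rank on $U\times U$. It also means that `GloVe`, run on the limiting counts, reaches zero loss in one fixed dimension for every vocabulary drawn from $U$.

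Take $U$ small and geodesically convex, fix $o\in U$, and form the kernel of classical multidimensional scaling,
$$K(x,y)=\tfrac12\big(\rho(x,o)^2+\rho(y,o)^2-\rho(x,y)^2\big).$$
Let $F(x)=K(x,\cdot)$, and let $E$ be the span of these functions. The rule $\langle F(x),F(y)\rangle=K(x,y)$ defines a nondegenerate symmetric form on $E$, and
$$\rho(x,y)^2=\langle F(x)-F(y),\,F(x)-F(y)\rangle .\tag{2}$$

Under (1) we have $K(x,y)=(w(x)-w(o))\cdot(c(y)-c(o))$, so $\dim E\le N$. Conversely, diagonalizing the form turns (2) into (1), with $c$ equal to $w$ except for a sign change in each negative direction.

We say that $M$ has *index at most one* if, on some neighborhood of each point, every matrix $(K(x_i,x_j))$ has at most one negative eigenvalue. This does not presuppose finite rank.

## 3 Densities with exact embeddings

Suppose words are sampled from a smooth positive density $p$ on a connected open set $D\subset\mathbb R^d$. A nearest-neighbor graph has local scale $\bar\sigma\propto p^{-1/d}$, so the limiting metric is¹
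$$g=\Omega\,|dx|^2,\qquad \Omega\propto p^{2/d}.$$

**A curved example.** Let $p\propto|x|^{d(k-1)}$ with $k$ a positive integer. In the coordinate $r=|x|^k$, the metric $k^2|x|^{2k-2}|dx|^2$ is the cone over a sphere of radius $k$. If the angle $\theta$ between $x$ and $y$ is less than $\pi/k$, the law of cosines gives
$$\rho(x,y)^2=|x|^{2k}+|y|^{2k}-2|x|^k|y|^k\cos k\theta .\tag{3}$$
This is a polynomial in $x$ and $y$, so the space is exact. For $d\geq 3$, planes orthogonal to the radial direction have curvature $(k^{-2}-1)/r^2$, which is negative when $k\ge2$.

For $k=2$ the distance is $\rho(x,y)=|x-y|\,|x+y|$, and we may take
$$w(x)=xx^{\top},\qquad c(y)=2yy^{\top}-|y|^2I .$$
Thus six-dimensional vectors fit a curved three-dimensional space with no error. Dimension three is the first in which this can happen.

**Theorem 2** (Surfaces). *A two-dimensional Riemannian manifold is exact if and only if it is flat. In particular, a density on a planar domain is exact if and only if $\log p$ is harmonic.*

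In higher dimensions, the examples (3) and their images under Möbius transformations are the only exact densities.

**Theorem 3** (Exact densities). *Let $d\ge3$. The metric $p^{2/d}|dx|^2$ on $D$ is exact if and only if*
$$p(x)\propto\frac{|x-\xi_0|^{d(k-1)}}{|x-\xi_1|^{d(k+1)}}$$
*for an integer $k\ge1$ and distinct points $\xi_0,\xi_1\in\mathbb R^d\cup\{\infty\}$, where a factor involving $\infty$ is omitted. The metric is flat if and only if $k=1$.*

The proof continues $\Omega$ to complex arguments. Finite rank forces $\Omega$ to be rational, and magnifying the metric near its zeros and poles determines them. One of these magnifications is the limit of Penrose (1976). Our use of the linearized geodesic equation as an obstruction is in the spirit of Ziglin (1982).

¹ The length element $|dx|/\bar\sigma$ comes from the diffusion coefficient in Theorem 3 of Hashimoto et al. Our classification covers every conformal factor, and hence every other choice of local scale.

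## 4 Semantic spaces with one negative direction

We now allow any manifold and consider the smallest possible difference between word and context vectors, a single sign.

Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$ and $n\ge2$, with $n=2$ for the octonions. View the projective space $\mathbb KP^n$ as the set of rank-one projections among Hermitian matrices of size $n+1$. When it is scaled to diameter $\pi$, its distance satisfies $\cos\theta=2\operatorname{Re}\operatorname{tr}(\Pi\Pi')-1$.

Let $\mathcal C(\mathbb KP^n)$ be the Riemannian cone over this space. Its points are the matrices $A=r\Pi$ with $r>0$, and the law of cosines reads
$$\rho(A,A')^2=2\operatorname{tr}\big((A-A')^2\big)-\big(\operatorname{tr}(A-A')\big)^2 .\tag{4}$$
This form is positive on traceless matrices and negative on the identity, so it has exactly one negative direction.

| $\mathbb K$ | Dimension of the cone | Embedding dimension |
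|---|---|---|
| $\mathbb R$ | $n+1$ | $(n+1)(n+2)/2$ |
| $\mathbb C$ | $2n+1$ | $(n+1)^2$ |
| $\mathbb H$ | $4n+1$ | $(n+1)(2n+1)$ |
| $\mathbb O$ | $17$ | $27$ |

Table 1: The curved spaces of index one. The first row is locally the case $k=2$ of (3).

**Theorem 4** (Index one). *$M$ has index at most one if and only if it is flat or locally isometric to $\mathbb R^l\times\mathcal C(\mathbb KP^n)$ for some $l\geq0$, $\mathbb K$ and $n$. In particular, index at most one implies exactness.*

The proof begins by showing that $F$ sends geodesics to plane curves. In Euclidean space, immersions with planar geodesics lead to the projective spaces themselves (Little, 1976; Sakamoto, 1977), and Blomstrom (1986) studied the indefinite setting. The Euclidean theory rests on the second fundamental form being parallel. Here the planes are degenerate and the form is not parallel, and its derivative produces the radial coordinate of the cone.

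## 5 Discussion

A perfect fit to the limiting co-occurrences certifies flatness in dimension two, but in no higher dimension. In the curved cases no Euclidean configuration reproduces $\rho$, so distances between word vectors alone must be wrong. The metric is still present in every exact fit, because (1) implies
$$\rho(x,y)^2=(w(x)-w(y))\cdot(c(x)-c(y)).$$

We have not classified the exact spaces that have index above one and are not conformally flat. Products of exact spaces are exact, and multiplying the angular distances of an exact cone by an integer preserves exactness. We do not know whether these operations generate all examples from flat space and Table 1.

# Appendix

## A Exact surfaces are flat

By (2), $F$ is a smooth isometric embedding of a small neighborhood $U$, and we identify $U$ with its image. For $x\in U$ and $z\in E$, let $L_xz$ be the orthogonal projection of $z-x$ onto $T_xM$. Differentiating (2) gives
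$$L_xy=\exp_x^{-1}y\qquad(y\in U).\tag{5}$$

**Lemma 5.** *Let $M$ be exact, of any dimension $d$. Each point has a convex neighborhood $U$ that is a real-analytic submanifold of $E$. Its Zariski closure $X\subset E\otimes\mathbb C$ is irreducible of dimension $d$.*

*Proof.* Fix $o$ and choose $U\ni o$ with $\dim E$ minimal. Then every neighborhood of $o$ affinely spans $E$. Put $f_z(x)=\langle z-x,z-x\rangle$, so that $\nabla f_z=-2L_xz$. The set
$$V=\{z\in E:\ |\nabla f_z|^2=4f_z\text{ on }U\}$$
is an intersection of quadrics, and it contains $U$.

Fix a small closed ball about $o$ on which $f_o$ has positive definite Hessian. For $z$ near $o$, the same holds for $f_z$. Moreover $f_z$ has a minimum $y$ near $o$, and a sublevel set $U_1$ that is a neighborhood of $o$ in the interior of the ball.

If $z\in V$, then $f_z(y)=0$ and $\sqrt{f_z}$ has unit gradient away from $y$. Hence $\sqrt{f_z}\le\rho(\cdot,y)$. Descending gradient lines in $U_1$ reach $y$ with length $\sqrt{f_z}$, which gives the reverse inequality. The affine function $f_z-f_y$ therefore vanishes on $U_1$, so $z=y$.

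Thus $U$ coincides with $V$ near $o$. A smooth semialgebraic submanifold is analytic and has the dimension of its Zariski closure (Bochnak et al., 1998, §§2.8, 8.1). The closure of a connected analytic manifold is irreducible. ∎

*Proof of Theorem 2.* Flat surfaces are exact. For the converse, suppose the curvature is nowhere zero on a neighborhood $U$ given by Lemma 5.

By (5), each geodesic $\gamma$ of $U$ lies in a proper subvariety of $X$. Its Zariski closure $C_\gamma$ is therefore an irreducible curve. Arc length $t$ extends to an affine function on $C_\gamma$. For $z,z'\in C_\gamma$ and $y\in\gamma$,
$$\langle z-z',z-z'\rangle=(t(z)-t(z'))^2,\qquad L_yz=(t(z)-t(y))\,\dot\gamma(y).\tag{6}$$

**Step 1: two geodesics usually meet once.** Fix $y\in\gamma$. We claim that $C_\gamma\cap C_{\gamma'}=\{y\}$ for all but finitely many geodesics $\gamma'$ through $y$.

If $z$ lies on both curves, then $L_yz$ lies on two different lines, so $L_yz=0$. Only finitely many $z\in C_\gamma$ satisfy this equation. For such a common point, (6) gives $f_z=f_y$ on $\gamma'$. If one $z$ lies on infinitely many $C_{\gamma'}$, the affine function $f_z-f_y$ vanishes on all of $X$. Then $z=y$, which proves the claim.

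**Step 2: slopes are birational coordinates.** For $x\in U$, choose linear coordinates $\ell_1,\ell_2$ on $T_xM$. Define the slope $s_x=(\ell_2/\ell_1)\circ L_x$ on $X\setminus\{\ell_1L_x=0\}$.

Let $f\in\mathbb C(X)$ be algebraic over $\mathbb C(s_x)$. Then $f$ is constant on generic geodesics through $x$. In normal coordinates at $x$ it is a quotient of convergent power series, so it equals the quotient of their lowest homogeneous parts. Hence $f\in\mathbb C(s_x)$.

Bertini's theorem says that when $\mathbb C(s)$ is algebraically closed in $\mathbb C(X)$, all but finitely many fibers of $s$ are irreducible (Shafarevich, 2013, Ch. 2, §6.3). With finitely many exceptions, the fiber of $s_x$ over a real slope therefore lies in $C_{\gamma'}$, where $\gamma'$ is the geodesic through $x$ with that slope.

Fix $\gamma$ and distinct points $y_1,y_2,\dots$ on it. For $x$ outside countably many geodesics, no geodesic $xy_i$ is an exception in Step 1. Then infinitely many fibers of $s_x|_{C_\gamma}$ are single points, so this map is birational. For a dense set of $x$ it follows that:

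- along $\gamma$, the arc length $t$ is a rational function of $s_x$;
- the cross-ratio of the slopes of four given points of $\gamma$ does not depend on $x$.

By continuity, the second statement holds for all $x\notin\gamma$.

**Step 3: the curvature is constant, hence zero.** Fix $a\neq b$ in $U$, and choose the slopes so that the geodesic $ab$ has slope $\infty$ at both points. Off this geodesic, $(s_a,s_b)$ are local coordinates. On any geodesic crossing the open segment $ab$, Step 2 shows that $s_b$ is a Möbius function of $s_a$ fixing $\infty$. It is therefore affine.

So at each point, an open set of directions gives geodesics that are straight in these coordinates. The condition $\Gamma(v,v)\wedge v=0$ on the Christoffel symbols is polynomial in $v$, so all geodesics are straight. By Beltrami's theorem, such a metric has constant curvature $\kappa$, and $\kappa\neq0$ by assumption.

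Take $x$ at distance $h>0$ from $\gamma$, and measure $t$ and $s_x$ from the perpendicular. Trigonometry gives $\tan(\sqrt\kappa\,t)=\sin(\sqrt\kappa\,h)\,s_x$. Then $t$ is not rational in $s_x$, contradicting Step 2. ∎

## B Classification of exact densities

We prove Theorem 3. The listed metrics are the Möbius pullbacks of constant multiples of $|x|^{2k-2}|dx|^2$, so they are exact by (3).

Conversely, let $g=\Omega|dx|^2$ be exact. The coordinates $x_i$ solve $\operatorname{div}_g(|\nabla x_i|^{d-2}\nabla x_i)=0$. By Lemma 5 this is an analytic elliptic equation, so the $x_i$ are analytic coordinates and $\Omega$ is analytic. It suffices to identify $\Omega$ on one open set.

We extend $|x|^2=x\cdot x$ bilinearly to $\mathbb C^d$. A vector $n$ is *null* if $|n|^2=0$, and the *light cone* of $\xi$ is $\{|x-\xi|^2=0\}$.

For a nondegenerate holomorphic metric, $\rho^2=g(\exp_x^{-1}y,\exp_x^{-1}y)$ is holomorphic near the diagonal. Its rank near $(\xi,\xi)$ is the rank of its matrix of Taylor coefficients. These coefficients are polynomials in the derivatives of $g$ at $\xi$ and in $1/\det g$. A bound on the rank therefore survives analytic continuation, coordinate changes, constant rescaling, and locally uniform convergence to a nondegenerate metric.

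We use two classical facts.

- **Kronecker's theorem.** If $(\psi(s)-\psi(s'))/(s-s')$ has finite rank, then $\psi$ is rational. The Taylor matrix here is the Hankel matrix of $\psi$.
- **Hurwitz's theorem.** A holomorphic function on a polydisc that is rational in each variable separately is rational (Bochner and Martin, 1948, Ch. IX).

### B.1 The conformal factor is rational

A null line $\xi+sn$ is a null geodesic of $g$, with affine parameter $t(s)=\int\Omega\,ds$. Hence $\rho^2=|x-y|^2\Lambda(x,y)$ with $\Lambda$ holomorphic. For two points of the line, the identity $d_x\rho^2=-2g(\exp_x^{-1}y,\cdot)$ gives
$$\Lambda=\frac{t(s)-t(s')}{s-s'} .$$

Choose $e$ with $e\cdot n=0$ and $|e|^2=1$, which is possible as $d\geq3$. On the line, differentiating $\rho^2$ in the direction $e$ in both arguments gives $-2\Lambda$. So $\Lambda$ has finite rank there, and $t$ is rational by Kronecker's theorem. Hurwitz's theorem, applied in a basis of null vectors, shows that $\Omega$ is rational.

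Let $\mathcal Z$ and $\mathcal P$ be its reduced divisors of zeros and poles. The rank bound continues to their complement, so
$$\Omega\,ds\ \text{ has no residues on any null line not contained in }\mathcal Z\cup\mathcal P.\tag{7}$$

### B.2 Zeros and poles lie on null hypersurfaces

Let $Z=\{f=0\}$ be an irreducible component of $\mathcal Z\cup\mathcal P$, along which $\Omega$ has order $m\ne0$. Suppose $|\nabla f|^2\neq0$ at a generic point of $Z$. Dilating about that point and rotating gives the limit metric $x_1^m|dx|^2$, which must be exact on the real half-space $x_1>0$. Its $(x_1,x_2)$-plane is totally geodesic, hence exact, and has curvature $\frac m2x_1^{-m-2}$. This contradicts Theorem 2.

So $Z$ is a *null hypersurface*, meaning that $|\nabla f|^2=hf$ for a polynomial $h$. On $Z$ we then have
$$2\,(\operatorname{Hess}f)\nabla f=h\,\nabla f.\tag{8}$$
Thus $Z$ is ruled by null lines in the direction $\nabla f$, called its *generators*.

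At a generic point of $Z$, choose coordinates with $|dx|^2=2\,du\,dv+|dw|^2$ and $w\in\mathbb C^{d-2}$, such that the generator is the $v$-axis. Locally $Z$ has the equation
$$u+\tfrac12w^{\top}B(v)w+O(w^3)=0 .$$
Nullity gives $B'(v)+B(v)^2=0$, so $B(v)=B(I+vB)^{-1}$ with $B=B(0)$. In invariant terms, $B$ is the derivative of the normal field $n$ acting on $n^\perp/\mathbb Cn$.

If $b\ne0$ is an eigenvalue of $B$, then $B(v)$ blows up at $v=-1/b$. The *focal point* $x-n/b$ is therefore a singular point of $Z$.

### B.3 The poles can be removed

First invert about a point of $D$. Afterwards no component of $\mathcal Z\cup\mathcal P$ is a hyperplane, since a hyperplane would come from a component through the center of inversion.

**(a)** *Let $\xi\in\mathcal P\setminus\mathcal Z$. A null line through $\xi$ either lies in $\mathcal P$ or meets $\mathcal P$ at $\xi$ with multiplicity one.*

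Otherwise, generic nearby parallel lines meet $\mathcal P$ in at least two distinct points tending to $\xi$. Rescale each line so that these points form a set of diameter one. Since $1/\Omega$ is holomorphic at $\xi$, a subsequence of the normalized restrictions of $\Omega$ converges to $1/Q$. Here $Q$ is a polynomial with $j\ge2$ distinct roots.

By (7), $1/Q$ has a rational primitive vanishing at infinity. Counted with multiplicity, this primitive has $\deg Q-j$ poles, yet it has a zero of order $\deg Q-1$ at infinity. This is impossible, which proves (a).

In particular, if $\xi\notin\mathcal Z$ is a singular point of $\mathcal P$, its whole light cone is a component of $\mathcal P$. Hence
$$\operatorname{Sing}(\mathcal P)\setminus\mathcal Z\ \text{ is finite.}\tag{9}$$

**(b)** *If an irreducible variety $S$ lies in a null hypersurface $Z'$, then through a generic point of $S$ there is a null line that lies in $Z'$ and is orthogonal to $S$.*

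At a generic point of $S$, every limit of tangent hyperplanes of $Z'$ contains the tangent space of $S$ (Whitney, 1965). The corresponding limit of generators is the required line.

**(c)** *Every component $Z$ of $\mathcal P$ is a light cone.*

By (a), the null tangent lines at a generic point lie in $Z$. So $w^\top Bw$ vanishes for null $w$, and $B=bI$. (For $d=3$ this is automatic.) If $b\equiv0$, the normal direction is constant and $Z$ is a hyperplane, which we excluded. Otherwise the focal map $x\mapsto x-n/b$ has differential with values in $\mathbb Cn$. If this map is constant, $Z$ is a light cone.

If it is not constant, its image is a curve $S\subset\operatorname{Sing}Z$ whose tangent lines are the generators. Then $\dim Z=2$ and $d=3$. In $\mathbb C^3$, the only null direction orthogonal to a null vector is its own. By (b), $Z$ is the only irreducible null surface containing $S$. So $S\not\subset\mathcal Z$, contradicting (9).

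**(d)** *$\mathcal P$ is a single light cone with a real vertex.*

Suppose two components have vertices $\xi,\xi'$ with $|\xi-\xi'|^2\ne0$. They meet in an irreducible quadric $S$ of dimension $d-2\ge1$. The only null normal directions at $x\in S$ are $x-\xi$ and $x-\xi'$. By (b), an irreducible null hypersurface containing $S$ is one of the two cones. Again $S\not\subset\mathcal Z$, contradicting (9).

Since $\Omega$ is real, the set of vertices is closed under conjugation, and $|\xi-\bar\xi|^2\neq0$ unless $\xi$ is real. So all vertices are real, and there is at most one. There is at least one, because after our inversion $\Omega$ tends to zero at real infinity.

Now invert about this vertex. The new conformal factor can have poles only on the light cone of the origin. It is holomorphic at the origin, which corresponds to a point of the original domain. So it has no poles, and we may assume that **$\Omega$ is a polynomial**.

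### B.4 The zeros

Factor $\Omega=c\prod f_i^{m_i}$ over $\mathbb C$. Work at a generic point of $Z_i=\{f_i=0\}$ in the coordinates of B.2, and put $m=m_i$. On the generator define the polynomial
$$A(v)=c\,(\partial_uf_i)^m\prod_{j\ne i}f_j^{m_j}.$$

**Lemma 6.** *For every eigenvalue $b$ of $B$, we have $A(v)=A(0)(1+bv)^m$.*

*Proof.* Substitute $(\varepsilon^2u,v,\varepsilon w)$ for $(u,v,w)$, divide the metric by $\varepsilon^{2m+2}$, and let $\varepsilon\to0$. The limit is
$$A(v)\big(u+\tfrac12w^\top B(v)w\big)^m(2\,du\,dv+|dw|^2).$$
Take the bracketed expression as the new $u$, and write $w=(I+vB)z$. The metric becomes
$$2\,dU\,dV+dz^\top H\,dz,$$
where $U=u^{m+1}/(m+1)$, $V=\int_0^vA$ and $H=A\,u^m(I+vB)^2$. Its squared distance has finite rank.

For generic $\beta$, consider the smooth irreducible curve $\Gamma$ given by $u^{m+1}=V(v)+\beta$ and $z=0$. It is a geodesic with affine parameter $t=V$. Displace two of its points by $z_0$ and $z_1$. Since $H\dot z$ is conserved along geodesics, the part of $\rho^2$ quadratic in the displacements is
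$$(t_1-t_0)\,(z_1-z_0)^\top\Big(\int_{t_0}^{t_1}H^{-1}dt\Big)^{-1}(z_1-z_0).$$
Take the mixed derivative in $z_0,z_1$ and apply it to an eigenvector of $B$. We find that $(t_1-t_0)/(\varphi(t_1)-\varphi(t_0))$ has finite rank, where
$$d\varphi=\frac{dv}{u^m(1+bv)^2}.$$

By Kronecker's theorem $t$ is rational in $\varphi$, so $\varphi$ is algebraic. Averaging its conjugates shows that $d\varphi$ has a primitive in $\mathbb C(\Gamma)$. The symmetries $u\mapsto\zeta u$ with $\zeta^{m+1}=1$ multiply $d\varphi$ by $\zeta$. We may therefore take the primitive to be $uR(v)$ with $R$ rational.

On the affine curve $\Gamma$, the form $d\varphi$ is holomorphic except for double poles where $1+bv=0$. Hence $(1+bv)R$ is a polynomial. Differentiating $uR$ gives
$$\frac{AR}{m+1}+(V+\beta)R'=(1+bv)^{-2}.\tag{10}$$

Let $\delta=\deg V\ge1$, and let $R$ grow like $v^e$ at infinity. The coefficient of $v^{\delta+e-1}$ on the left of (10) is a nonzero multiple of $\delta/(m+1)+e$.

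If $b=0$, then $e\ge0$ and this coefficient is nonzero. So $\delta=1$ and $A$ is constant.

If $b\ne0$, then $e\ge-1$ and $\delta+e-1>-2$, so the coefficient must vanish. This forces $e=-1$, so $R$ is a constant multiple of $1/(1+bv)$. Now (10) says that $A(1+bv)/(m+1)-bV$ is constant. Differentiating gives $A'(1+bv)=mbA$, as required. ∎

By Lemma 6, $B$ has a single eigenvalue $b$.

**No component has $b\equiv0$.** Let $f$ be the product of the $f_i$ over all such components. This set of components is closed under conjugation, so we may take $f$ real. Along their generic generators $A$ is constant, hence so is each polynomial factor of $A$, and hence so is $\nabla f$. By (8), the polynomial $h=|\nabla f|^2/f$ vanishes on $\{f=0\}$. Its degree is less than that of $f$, so $|\nabla f|^2\equiv0$. A real polynomial with this property is constant.

**Every component is a light cone.** We now have $b\ne0$ generically, and $\partial_uf_i$ vanishes at the focal point. By Lemma 6, along the generator $\partial_uf_i=c'(1+bv)$ with $c'\neq0$, and every other $f_j$ is constant.

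Along the generator, $\operatorname{Hess}f_i$ preserves $n^\perp$. It acts on $n$ by $c'b$, and on $n^\perp/\mathbb Cn$ by $c'(1+bv)B(v)$. All its eigenvalues on $n^\perp$ thus equal $c'b$. By continuity it is invertible on $n^\perp$ at the focal point too.

The differential of the focal map takes values in $n^\perp$. It also takes values in the kernel of this Hessian, because $\nabla f_i$ vanishes at all focal points. So the focal map is constant, and $Z_i$ is a light cone.

**There is at most one component.** For $\xi'\ne\xi$, the polynomial $|x-\xi'|^2$ is not constant on a generic generator of the light cone of $\xi$.

Therefore $\Omega=c|x-\xi|^{2m}$ with $m\geq0$ and $\xi$ real. Undoing the two inversions gives Theorem 3 with $k=m+1$. ∎

## C Classification in index one

We prove Theorem 4. Sufficiency follows from (4).

For necessity, suppose $E$ contains $e$ with $\langle e,e\rangle=-1$, and complete $E$ in the positive definite product $\langle u,v\rangle+2\langle u,e\rangle\langle v,e\rangle$. If there is no such $e$, complete $E$ in its own form. The kernel of $F$ is smooth, so $F$ is a smooth isometric immersion.

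Let $\alpha$ be its second fundamental form and $R$ the curvature tensor, and write $J_vY=R(Y,v)v$. We repeatedly use the fact that *orthogonal null vectors in $E$ are proportional*.

### C.1 The second fundamental form

Let $c(t)$ be the image of a unit-speed geodesic. Differentiating (2) gives $\langle c'(s),c'(t)\rangle=1$, so $c''$ and $c'''$ are null and orthogonal. Hence $\alpha(v,v)$ is null, and it is linearly dependent with $(\nabla_v\alpha)(v,v)$.

Polarization gives $\langle\alpha(v,v),\alpha(v,Y)\rangle=0$. A second polarization and the Gauss equation give
$$\langle J_vY,Z\rangle=-3\langle\alpha(v,Y),\alpha(v,Z)\rangle=\tfrac32\langle\alpha(v,v),\alpha(Y,Z)\rangle.\tag{11}$$
The orthogonal complement of a nonzero null vector is positive semidefinite, so $J_v\le0$.

Work on the open set $M_1=\{R\ne0\}$. There, by (11), the vectors $\alpha(v,v)$ do not all lie on one line. The components of $\alpha(v,v)$ thus have no common quadratic factor. They have no common linear factor either, since a linear map with null values has its image in a line.

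It follows that $(\nabla_v\alpha)(v,v)=3\omega(v)\alpha(v,v)$ for a smooth one-form $\omega$. By the Codazzi equation,
$$(\nabla_u\alpha)(v,w)=\omega(u)\alpha(v,w)+\omega(v)\alpha(u,w)+\omega(w)\alpha(u,v).\tag{12}$$

Put $S(X,Y)=(\nabla_X\omega)(Y)-\omega(X)\omega(Y)$, and let $q$ be the symmetric part of $-S$. Thus $S=-q+\frac12d\omega$. Differentiating (12) shows that $(\nabla^2_{v,Y}\alpha-\nabla^2_{Y,v}\alpha)(v,v)$ equals
$$2S(v,v)\alpha(v,Y)+\big(d\omega(v,Y)-2S(Y,v)\big)\alpha(v,v).$$
By the Ricci identity, it also equals $R^\perp(v,Y)\alpha(v,v)+2\alpha(v,J_vY)$. By (11), the shape operator of $\alpha(v,v)$ is $\frac23J_v$, so the normal curvature term is $\frac23\alpha(v,J_vY)$. Therefore
$$\alpha\big(v,\ \tfrac43J_vY+q(v,v)Y\big)=\big(q(v,Y)+d\omega(v,Y)\big)\,\alpha(v,v).\tag{13}$$

### C.2 The curvature at a point

Pairing (13) with $\alpha(v,Z)$ gives $J_v^2=-\frac34q(v,v)J_v$. So the only possible nonzero eigenvalue of $J_v$ is $-\frac34q(v,v)$. Let $j\ge1$ be the generic rank of $J_v$, and put $\nu=3j/4$. Taking traces gives $\operatorname{Ric}=-\nu q$. In particular $q\ge0$ and $q\neq0$.

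Let $\lambda$ be the top eigenvalue of $q$ and $T_1$ its eigenspace. Let $T_0=T_1^\perp$, and let $P$ be the orthogonal projection onto $T_1$. For unit vectors $v\in T_1$ and $w\in\operatorname{im}J_v$,
$$\tfrac34\lambda=-\langle J_vw,w\rangle=-\langle J_wv,v\rangle\le\tfrac34q(w,w).$$
Hence $\operatorname{im}J_v\subset T_1$, and $m=\dim T_1\ge2$.

Let $Y\in T_0$. Then $J_vY=J_wY=0$. By (11), the null vector $\alpha(Y,Y)$ is orthogonal to both $\alpha(v,v)$ and $\alpha(w,w)$, which are not proportional. So $\alpha(Y,Y)=0$.

Now $\alpha(u,u)+2s\,\alpha(u,Y)$ is null for all $u$ and $s$. Thus $\alpha(\cdot,Y)$ takes values in one null line, and $\alpha(u,u)$ lies on that line whenever $\alpha(u,Y)\ne0$. Since $R\neq0$, this forces $\alpha(\cdot,Y)=0$.

Consequently $R$ vanishes whenever one argument lies in $T_0$, and $q=\lambda P$. By continuity $m$ and $j$ are locally constant, so $\lambda$ and $P$ are smooth.

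### C.3 The cone

The Gauss equation and (12) give
$$\begin{aligned}(\nabla_uR)(X,Y,Z,W)={}&2\omega(u)R(X,Y,Z,W)+\omega(X)R(u,Y,Z,W)+\omega(Y)R(X,u,Z,W)\\&+\omega(Z)R(X,Y,u,W)+\omega(W)R(X,Y,Z,u).\end{aligned}\tag{14}$$
This is the pseudo-symmetry condition of Chaki (1987). Contract it in $X$ and $W$, and evaluate at a unit vector $v\in T_1$. Since $\langle(\nabla_uP)v,v\rangle=0$,
$$\nu\,d\lambda(u)=2\nu\lambda\,\omega(u)+2\nu\lambda\,\omega(v)\langle u,v\rangle-2\omega(J_vu).$$
This gives three relations:

- taking $u\in T_0$ gives $d\lambda=2\lambda\omega$ on $T_0$;
- taking $u=v$ gives $d\lambda=4\lambda\omega$ on $T_1$;
- summing over an orthonormal basis of $T_1$ gives $m\,d\lambda=(2m+4)\lambda\omega$ on $T_1$.

So $\omega$ vanishes on $T_1$ if $m>2$.

If $m=2$, apply (13) first with $Y\in T_0$, and then with $v,Y$ an orthonormal basis of $T_1$. This gives $d\omega=0$, so $\nabla\omega=\omega\otimes\omega-\lambda P$. For orthonormal $X,Y\in T_1$, the Ricci identity for $\omega$ reads
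$$\lambda\omega(X)-d\lambda(X)=-\omega(J_YX)=\tfrac34\lambda\omega(X).$$
Since $d\lambda(X)=4\lambda\omega(X)$, we again get $\omega(X)=0$.

Thus $d\lambda=2\lambda\omega$ in all directions. Put $r=\lambda^{-1/2}$. Then $\omega=-dr/r$, $\operatorname{Hess}r=P/r$ and $\nabla r\in T_0$, so $|\nabla r|$ is locally constant. Bochner's formula reads $0=m/r^2-m|\nabla r|^2/r^2$, which gives $|\nabla r|=1$.

The tensor $\Pi=\operatorname{Hess}(r^2/2)=dr\otimes dr+P$ is therefore an orthogonal projection. Its covariant derivative is totally symmetric, because $R(\cdot,\cdot)\nabla r=0$. The derivative of a projection vanishes on pairs of vectors from the same eigenspace, and among any three eigenvectors two share an eigenspace. So $\nabla\Pi=0$.

By the local de Rham theorem, $M_1$ is locally a product. The factor tangent to $\ker\Pi$ is flat. On the other factor $\operatorname{Hess}(r^2/2)=g$ and $|\nabla r|=1$, so its metric is a cone $dr^2+r^2h$.

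By (14), $\nabla R$ vanishes on $T_1$. Together with $R(\cdot,\cdot)\nabla r=0$, this shows that $h$ is locally symmetric. By C.2 and the Gauss equation for the level sets of $r$, the sectional curvatures of $h$ lie in $[\frac14,1]$, and the value $\frac14$ is attained.

By Cartan's classification, a locally symmetric space of positive curvature is locally a sphere or a complex, quaternionic or octonionic projective space. Minimum curvature $\frac14$ makes it locally $\mathbb KP^n$ of diameter $\pi$, with $n\geq2$. The sphere gives the case $\mathbb K=\mathbb R$.

Finally, the scalar curvature on $M_1$ is $-\nu m/r^2$, and $|\nabla r|=1$. It cannot tend to zero along a path of finite length. Since $M$ is connected, $M_1$ is either empty or all of $M$. In the second case the constants $m$ and $j=m-\dim_{\mathbb R}\mathbb K$ select the same model at every point. ∎
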